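# Stability and correctness of selected graphical models for multivariate time series

Claude

*Autonomous unpublished manuscript*

SUMMARY

Fried & Didelez select a partial correlation graph by re-testing each pair of series given its boundary in the current graph, until the graph is stable. We ask whether a stable graph must be the true one, for stationary series with a regular spectral matrix and exactly known coherencies. It must if the matrix of absolute partial spectral coherencies has spectral radius at most one at every frequency. The constant is sharp: under any larger bound, almost all pairs of series can be true edges that a stable graph omits. We characterise the sets of edges that can be overlooked, and the graphs that can overlook exactly three edges, the smallest possible number. In an example with ten series, the complement of the true graph is stable.

Some key words: Asteroidal triple; Markov property; Model selection; Partial spectral coherency; Walk-summability.

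## 1 Introduction

The partial correlation graph of a multivariate time series joins two components if they remain correlated, at some lag, after adjustment for all the others (Dahlhaus, 2000). Weak edges are easily missed when so many adjustments are made. Fried & Didelez (2003) therefore propose to re-examine each pair $a,b$ within the subprocess formed by $a$, $b$ and their neighbours in the current graph. The graph is updated, and the search ends when nothing changes.

They prove that this check gives the correct coherency provided that the current graph contains the true one, and they caution that the proviso may fail for a graph that is too sparse. Yet this is exactly the situation the check is meant to repair. In this paper we ask whether the checks verify their own premise: if every missing edge passes its check, are all the missing edges really absent?

This is a question about a pairwise Markov property whose conditioning set is the union of two neighbourhoods. For directed acyclic graphs, conditioning on the union of the two parent sets does yield a basis for the model (Shipley, 2000), although not every choice of separators does (Pearl & Meshkat, 1999). For connected undirected graphs, the pairwise property of Lauritzen & Sadeghi (2018) conditions on all remaining variables. Lafit et al. (2021) give a related stepwise search based on a different statistic. We know of no earlier treatment of the present question, even for independent observations.

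The answer turns on walk-summability, which Malioutov et al. (2006) introduced in the study of belief propagation. Anandkumar et al. (2012) and Kelner et al. (2020) use it as a sufficient condition for other selection methods. Here it gives the exact threshold. We need no faithfulness assumption and no bound on the degrees, and the guarantee breaks down immediately beyond the threshold.

Section 2 defines the checks. Section 3 establishes the threshold, and Section 4 describes the errors that can occur beyond it. In Section 5 we allow for estimation error and return to the examples of Fried & Delez's paper, whose section and proposition numbers we take from the preprint. Section 6 states what remains open.

## 2 Boundary Checks for Multivariate Time Series

### 2.1 Graph Terminology

All graphs are undirected. Let $G$ have vertex set $V$, with $|V|=k$, and let $G_A$ be the subgraph induced by $A\subseteq V$. We write $bd(a)$ for the set of neighbours of $a$ and put $cl(a)=bd(a)\cup\{a\}$. For distinct $a,b$, adjacent or not, let
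$$cl(a,b)=cl(a)\cup cl(b),\qquad bd(a,b)=cl(a,b)\setminus\{a,b\},\qquad C(a,b)=V\setminus cl(a,b).$$
A matrix $M$ is *supported on* $G$ if $M_{ab}=0$ whenever $a$ and $b$ are distinct and non-adjacent. Two sets of vertices *touch* if they intersect or are joined by an edge.

Moduli and inequalities of vectors and matrices are taken entry by entry. A prime denotes the transpose and an asterisk the conjugate transpose.

### 2.2 Passing and Stable Graphs

Throughout, $X$ is a stationary process indexed by $V$ with absolutely summable autocovariances. Its spectral matrix $f(\lambda)$ is positive definite at every frequency, and $K(\lambda)=f(\lambda)^{-1}$. The *true graph* $G_X$ joins $a$ and $b$ iff $K_{ab}$ is not identically zero (Dahlhaus, 2000). We usually suppress $\lambda$.

Let $(\{a,b\},S,C)$ be a partition of $V$. The inverse spectral matrix of the subprocess $X_{V\setminus C}$ is a Schur complement of $K$. Hence the partial spectral coherency of $a$ and $b$ given $S$ is
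$$R_{ab\cdot S}=-\frac{K_{ab|C}}{(K_{aa|C}K_{bb|C})^{1/2}},\qquad K_{ab|C}=K_{ab}-K_{aC}K_{CC}^{-1}K_{Cb}.\tag{1}$$
In particular, at any frequency,
$$K_{aC}=0\quad\Longrightarrow\quad K_{ab|C}=K_{ab}.\tag{2}$$

We write $R_{ab}$ for the coherency given all other components. The *boundary check* of the pair $a,b$ in $G$ is $R^G_{ab}=R_{ab\cdot bd(a,b)}$, which corresponds to $C=C(a,b)$ in (1).

We say that $G$ *passes* if $R^G_{ab}\equiv0$ for all non-adjacent $a,b$. It is *stable* if, in addition, $R^G_{ab}\not\equiv0$ for all adjacent $a,b$. With exact coherencies, the forward step of the search stops at a passing graph, and the whole search stops at a stable one. An edge of $G_X$ that is missing from a passing graph is called *hidden*.

If $G$ contains $G_X$, then (1) gives $R^G_{ab}=R_{ab}$ for all pairs; this is proposition 4a) of Fried & Didelez (2003). So $G_X$ is stable, and every other stable graph has a hidden edge.

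Our examples are white noise, for which $K$ may be any real positive definite matrix. Passing all components through the same invertible filter makes them serially dependent without changing any coherency. Several examples rest on the following formula.

LEMMA 1. Let $K=M+\theta\mu\mu^*$ be positive definite, where $M$ is Hermitian and supported on $G$, $\mu$ is a vector and $\theta$ is real. For distinct $a,b$ and $C=C(a,b)$,
$$K_{ab|C}=M_{ab}+\theta\mu_a\bar\mu_b\,\frac{\det M_{CC}}{\det K_{CC}},\tag{3}$$
where empty determinants equal one.

Proof. We have $K_{aC}=\theta\mu_a\mu_C^*$ and $K_{Cb}=\theta\mu_C\bar\mu_b$. Thus $K_{ab|C}=M_{ab}+\theta\mu_a\bar\mu_b(1-\theta\mu_C^*K_{CC}^{-1}\mu_C)$. The bracket equals $\det(K_{CC}-\theta\mu_C\mu_C^*)/\det K_{CC}$. □

## 3 Uniqueness of the Stable Graph

Let $P(\lambda)$ be the matrix with zero diagonal and off-diagonal entries $|R_{ab}(\lambda)|$, and let $\rho(\lambda)$ be its spectral radius. For independent observations, $\rho<1$ is the definition of walk-summability.

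We first bound the coherencies of the missing edges by their checks. The proof is a maximum principle and uses the comparison inequality of Ostrowski (1937).

PROPOSITION 1 (comparison). Fix a frequency, a graph $G$ and a vertex $a$, and put $D=V\setminus cl(a)$. Let $r=(|R_{ab}|)_{b\in D}$ and $g=(|R^G_{ab}|)_{b\in D}$. If $P_{DD}$ has spectral radius less than one, then
$$r\le(I+P_{DD})(I-P_{DD})^{-1}g.$$

Proof. Rescale $K$ to have unit diagonal. This changes no coherency, and it gives $|K-I|=P$. Put $v=K_{DD}^{-1}K_{Da}$. Since $r=|K_{DD}v|\le(I+P_{DD})|v|$, it suffices to show that $|v|\le(I-P_{DD})^{-1}g$.

For $\delta>0$ let $w=(I-P_{DD})^{-1}(g+\delta\mathbf 1)$, which has positive entries. Let $\kappa$ be the maximum of $|v_d|/w_d$ over $d\in D$, attained at $b$, and suppose that $\kappa>1$. Put $C=C(a,b)$ and $E=D\setminus C$, so that $C\subset D$ and $b\in E$. Define a vector $u$ on $D$ by
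$$u_E=v_E,\qquad u_C=-K_{CC}^{-1}K_{CE}v_E.$$
The Neumann series gives $|K_{CC}^{-1}|\le(I-P_{CC})^{-1}$. The definition of $w$ gives $(I-P_{CC})w_C\ge P_{CE}w_E$. Hence $|u|\le\kappa w$, with equality at $b$.

Moreover, since $K_{DD}v=K_{Da}$,
$$K_{bD}u=K_{bD}v-K_{bC}K_{CC}^{-1}K_{CD}v=K_{ba|C}.$$
The denominator in (1) is at most one, so
$$g_b\ge|K_{bD}u|\ge\kappa(w_b-P_{bD}w)=\kappa(g_b+\delta)>g_b.$$
This is a contradiction. Thus $|v|\le w$, and we let $\delta\to0$. □

PROPOSITION 2 (uniqueness). Suppose that either

a) $\rho(\lambda)\le1$ at every frequency, or

b) $f$ is real analytic and $\rho(\lambda)<1$ at one frequency.

Then every passing graph contains $G_X$, and $G_X$ is the only stable graph.

Proof. Let $G$ pass, and fix $a$ and a frequency with $\rho(\lambda)\le1$. Let $Z$ be the connectivity component of $a$ in the graph of non-zero entries of $P(\lambda)$. Since $K(\lambda)$ is block diagonal, $K_{ab}=0$ for $b\notin Z$, and $K_{ab|C}=K_{ab|C\cap Z}$ for $b\in Z$. We may therefore replace $K$ and $G$ by $K_{ZZ}$ and $G_Z$, and assume that $P$ is irreducible.

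By the Perron–Frobenius theorem, the proper principal submatrix $P_{DD}$ then has spectral radius less than one. Proposition 1 with $g=0$ shows that $K_{ab}(\lambda)=0$ for all $b\notin cl(a)$. This proves the first claim under a).

Under b), continuity gives $\rho<1$ on an interval. For non-adjacent $a,b$ the analytic function $K_{ab}$ vanishes on that interval, and hence everywhere.

The second claim follows from Section 2.2. □

Condition a) holds whenever $G_X$ is a forest, however strong the associations. In that case a diagonal change of scales and phases turns $K$ into $I-P$, which is therefore positive definite. Condition b) is particular to time series: for a VARMA-process with regular spectral matrix, a single frequency of moderate dependence is enough.

The constant one cannot be raised in either condition, and the failure beyond it is not gradual.

PROPOSITION 3 (sharpness). For every $\varepsilon>0$ there are a white noise process with $\rho<1+\varepsilon$ and a stable decomposable graph such that more than a fraction $1-\varepsilon$ of all pairs of vertices are hidden edges.

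Proof. Take $n\ge3$ disjoint groups, the $i$th consisting of a vertex $q_i$ and a set $W_i$ of $m$ further vertices. Let $G$ be the graph in which each group is complete and $\{q_1,\dots,q_n\}$ is complete, with no other edges. This graph is decomposable.

For small $t>0$ put $\sigma=\{1-(n-3)t\}^{1/2}$. Let $M$ be the symmetric matrix with unit diagonal, entries $-\sigma m^{-1/2}$ between $q_i$ and $W_i$, entries $-t$ between distinct $q_i$, and zeros elsewhere. Let $y_i$ be $m^{-1/2}$ times the indicator of $W_i$, and put
$$\mu=y_1+\dots+y_n,\qquad K=M+t\mu\mu'.$$

Both $M$ and $K$ act as the identity on vectors orthogonal to all $y_i$ and all coordinate vectors of the $q_i$. On the span of these vectors, in this orthonormal basis,
$$K=\begin{pmatrix}I+tJ&-\sigma I\\-\sigma I&(1+t)I-tJ\end{pmatrix},$$
where $J$ is the $n\times n$ matrix of ones. Diagonalising $J$ splits this into $2\times2$ blocks with positive diagonals. Their determinants are $(n-2)t$ and $t\{n-2-n(n-1)t\}$. So $K$ is positive definite for small $t$.

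In the same way, the restriction of $M$ to $j\ge1$ of the groups has blocks with determinants $(n-2)t$ and $(n-2-j)t$. It is singular iff $j=n-2$.

Now apply (3).

- If $a\in W_i$ and $b\in W_l$ with $i\ne l$, then $M_{ab}=0$ and $C(a,b)$ consists of $n-2$ groups. The check vanishes, although $K_{ab}=t/m$.
- If $a,b\in W_i$, then $M_{ab}=0$ and $C(a,b)$ consists of $n-1$ groups. The check does not vanish.
- For a pair containing some $q_i$ we have $K_{ab|C}=M_{ab}$, which is non-zero exactly on the edges of $G$.

Thus $G$ is stable and has $n(n-1)m^2/2$ hidden edges. These form at least a fraction $(1-1/n)m^2/(m+1)^2$ of all pairs, which exceeds $1-\varepsilon$ for large $n$ and $m$.

Finally, as $t\to0$, $P$ tends to the matrix of $n$ disjoint stars, each with $m$ edges of weight $m^{-1/2}$. Its spectral radius is one. □

With stronger dependence, a stable graph can be wrong about every pair. Let $V$ consist of the ten two-element subsets of $\{1,\dots,5\}$, and let $G$ be the Petersen graph, which joins disjoint subsets. Put $t=\sqrt2-1$, and let $K$ have unit diagonal, entry $t$ for two intersecting subsets and entry zero for two disjoint ones. Then $K=(1-2t)I+tBB'$, where $B$ is the incidence matrix of the subsets. So $K$ is positive definite, and $G_X$ is the complement of $G$.

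By symmetry there are only two checks to compute. For $a=\{1,2\}$ and $b=\{1,3\}$, the set $C(a,b)$ consists of $\{1,4\}$, $\{1,5\}$ and $\{2,3\}$, and
$$K_{ab|C}=t-\frac{2t^2}{1+t}-t^2=\frac{t(1-2t-t^2)}{1+t}=0.$$
For $a=\{1,2\}$ and $b=\{3,4\}$, the set $C(a,b)$ induces a four-cycle in $G_X$, and
$$K_{ab|C}=-\frac{4t^2}{1+2t},\qquad K_{aa|C}=K_{bb|C}=1-\frac{4t^2}{1+2t}.$$

Hence $G$ is stable. Each of the 30 true edges has $|R_{ab}|\approx0.41$ but a check of zero. Each of the 15 false edges has $R_{ab}=0$ but a check of about $0.60$. By continuity, a threshold such as $0.3$ confirms all 45 wrong decisions for every sufficiently close process as well.

## 4 Structure of Hidden Edges

We now drop all restrictions on the strength of the dependence. We ask which edges can be hidden, and which graphs can hide them.

### 4.1 Possible Patterns

We use the following construction. Let $V$ be the disjoint union of $W$ and $U$. Let $\Sigma$ be a real positive definite matrix indexed by $W$, let $H$ be a real $W\times U$ matrix, and let $\Omega$ be diagonal with entries $\omega_q>0$, $q\in U$. Let $X_U$ and $e$ be independent white noise processes with covariance matrices $\Omega$ and $\Sigma$, and put $X_W=\Sigma HX_U+e$. Up to a constant factor,
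$$K_{WW}=\Sigma^{-1},\qquad K_{WU}=-H,\qquad K_{UU}=\Omega^{-1}+H'\Sigma H.$$

Let $G$ be complete on $U$, have no edges within $W$, and join $a\in W$ to $q\in U$ iff $H_{aq}\ne0$. This graph is decomposable. By (2), the check of a pair containing a vertex of $U$ vanishes iff the corresponding entry of $K$ does. Consequently $G$ passes iff the partial covariances of the pairs in $W$ vanish, that is, iff
$$\Sigma_{ab}+\sum_{q\in U\setminus bd(a,b)}\omega_q(\Sigma H)_{aq}(\Sigma H)_{bq}=0\qquad(a,b\in W,\ a\neq b).\tag{4}$$
The hidden edges are then given by the non-zero off-diagonal entries of $\Sigma^{-1}$.

PROPOSITION 4 (patterns). Let $F$ be a non-empty graph without isolated vertices. The edges of $F$ are the hidden edges of some passing graph, for some process on a possibly larger vertex set, iff every vertex of $F$ has at least two neighbours. In that case the passing graph can be chosen stable and decomposable.

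Proof. If $(a,b)$ were the only hidden edge at $a$, then $K_{aC}\equiv0$ for $C=C(a,b)$. By (2), $K_{ab}=K_{ab|C}\equiv0$, a contradiction.

Conversely, let $W$ be the vertex set of $F$. Let $A$ be symmetric, with positive entries on the edges of $F$ and zeros elsewhere. Every row has at least two non-zero entries. So for a generic choice, the rows of any two vertices that are non-adjacent in $F$ are linearly independent. Put $\Sigma=(I+tA)^{-1}=I-tA+O(t^2)$ with $t>0$ small.

For each pair with $\Sigma_{ab}\ne0$ there is a vector $h$ such that
$$h_a=h_b=0,\qquad\Sigma_{ab}\,(\Sigma h)_a(\Sigma h)_b<0.\tag{5}$$
Indeed, if $a$ and $b$ are adjacent in $F$, take the indicator of $W\setminus\{a,b\}$; all three factors are then negative for small $t$. If they are not adjacent, rows $a$ and $b$ of $\Sigma$ restricted to $W\setminus\{a,b\}$ are linearly independent for small $t$, so the last two factors can be prescribed.

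For each such pair introduce a vertex $q\in U$. Take $h$ as its column of $H$, and put $\omega_q=-\Sigma_{ab}/\{(\Sigma h)_a(\Sigma h)_b\}>0$.

The inequality in (5) is an open condition, so we may choose the columns generically. Then $h_c\ne0$ for all $c\notin\{a,b\}$. Also $h'\Sigma\tilde h\ne0$ for any other column $\tilde h$, because $\Sigma\tilde h$ is non-zero at both vertices of its own pair, and one of these lies outside $\{a,b\}$.

Now $U\setminus bd(a,b)$ consists of the vertex introduced for $a,b$ if $\Sigma_{ab}\neq0$, and it is empty otherwise. Hence (4) holds, and the hidden edges are those of $F$. Every edge of $G$ meets $U$ and carries a non-zero entry of $K$, so $G$ is stable. □

Thus a passing graph never misses just one or two true edges. If it misses exactly three, they form a triangle.

### 4.2 Graphs that Can Hide a Triangle

Three pairwise non-adjacent vertices form an *asteroidal triple* if any two of them are joined by a path avoiding the closure of the third (Lekkerkerker & Boland, 1962). We call the triple *long* if each of these paths can be chosen chordless and with at least three edges.

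PROPOSITION 5 (smallest failures). For a graph $G$ the following are equivalent.

a) For some process, $G$ passes and has exactly three hidden edges.

b) For some process, $G$ passes, and at some frequency $K$ is not supported on $G$ but differs from a Hermitian matrix supported on $G$ by a matrix of rank one.

c) $G$ has a long asteroidal triple.

If these hold, the process in a) can be chosen so that $G$ is stable.

The second part of the proof uses pairwise touching connected sets, the brambles of Seymour & Thomas (1993). The way in which they arise from a matrix with one negative eigenvalue is familiar from work on the Colin de Verdière parameter (van der Holst, 1995).

Proof. a) ⇒ b). Choose a frequency at which $K$ is not supported on $G$. By (2), the hidden edges that are non-zero at this frequency form a graph without vertices of degree one. So they form a triangle $a,b,c$.

With $C=C(a,b)$, the vanishing check of $a,b$ reads $K_{ab}=K_{ac}K_{cb}/\gamma$, where $1/\gamma=(K_{CC}^{-1})_{cc}>0$. Put $\mu_a=K_{ac}$, $\mu_b=K_{bc}$ and $\mu_c=\gamma$, with all other entries zero. Then $K-\mu\mu^*/\gamma$ is supported on $G$.

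b) ⇒ c). Write $K=M+\theta\mu\mu^*$ as in Lemma 1, and let $W$ be the support of $\mu$. Since $K$ is not supported on $G$, the set $W$ contains two non-adjacent vertices. Note also that $M$ is positive definite on the hyperplane $\mu^*x=0$.

For any non-adjacent $a,b\in W$, formula (3) shows that $M_{CC}$ is singular, where $C=C(a,b)$. This matrix is block diagonal over the connectivity components of $G_C$. Choose a component $B(a,b)$ whose block is singular, and extend a non-zero null vector of the block by zeros. The resulting vector $x$ satisfies $x^*Mx=0$, so $\mu^*x\ne0$. Hence $B(a,b)$ meets $W$.

Any two of the chosen components touch. Otherwise their null vectors would span a plane on which the form $M$ vanishes. That plane would contain a non-zero vector with $\mu^*x=0$, which is impossible.

Choose $a,b$ such that $B(a,b)$ has the fewest vertices, and take $c\in B(a,b)\cap W$. We claim that $b\in B(a,c)$. If not, $b$ lies in another component of $G_{C(a,c)}$, so $B(a,c)$ avoids $cl(b)$. Then $B(a,c)$ is a connected subset of $C(a,b)$ that touches the component $B(a,b)$, and it is therefore contained in $B(a,b)$. As it omits $c$, this contradicts minimality. In the same way, $a\in B(b,c)$.

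The set $B(b,c)\cup B(a,c)$ is thus connected, contains $a$ and $b$, and avoids $cl(c)$. It contains no common neighbour of $a$ and $b$, since its first part avoids $cl(b)$ and its second avoids $cl(a)$. A shortest path from $a$ to $b$ within it is chordless and has at least three edges. The same argument applies to the other two pairs.

c) ⇒ a). Let $T=\{1,2,3\}$ be the triple, put $Y=V\setminus T$, and let $U$ be the set of inner vertices of the three paths. Each vertex of $U$ is adjacent to at most one vertex of $T$. Put $Q_i=U\cap bd(i)$ and $Q=Q_1\cup Q_2\cup Q_3$.

For $0<t\le1/k$ we define a symmetric matrix $M$. Its off-diagonal entries are $-1$ on the edges of $G_{U\cup T}$ and zero elsewhere. Its diagonal entries are $1/t$ on $Q$ and $k$ on $Y\setminus Q$. Thus $M_{YY}$ is strictly diagonally dominant and positive definite. For $\{i,j,l\}=T$ put $Y_i=C(j,l)\setminus\{i\}$ and
$$M_{ii}=M_{iY_i}M_{Y_iY_i}^{-1}M_{Y_ii}.\tag{6}$$
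This makes the restriction of $M$ to $C(j,l)$ singular.

Consider $\Lambda=M_{TT}-M_{TY}M_{YY}^{-1}M_{YT}$. Give a walk in $G_U$ the weight $\prod 1/M_{uu}$, the product being over its visits to vertices $u$. The power of $t$ in this weight counts the visits to $Q$. Expanding the inverses in Neumann series, which converge for $t\le 1/k$, we find the following.

- For $i\neq j$, $-\Lambda_{ij}$ is the total weight of the walks from $Q_i$ to $Q_j$. Each of them visits $Q$ at least twice, and the inner part of the given path from $i$ to $j$ does so exactly twice.
- $-\Lambda_{ii}$ is the total weight of the walks from $Q_i$ to $Q_i$ that meet $Q_j\cup Q_l$. Each of them visits $Q$ at least three times.

Therefore $-\Lambda=t^2\Gamma+O(t^3)$, where $\Gamma$ has zero diagonal and positive off-diagonal entries. As $\Gamma$ has trace zero and positive determinant, it has two negative eigenvalues. So for small $t$, $\Lambda$ is positive definite on some plane $\mu^\perp\subset\mathbb R^T$. This is an open condition, so we may take all three entries of $\mu$ non-zero. Then $\Lambda+\theta\mu\mu'$ is positive definite for large $\theta$.

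Extend $\mu$ by zeros and put $K=M+\theta\mu\mu'$. Its block $K_{YY}=M_{YY}$ and the corresponding Schur complement $\Lambda+\theta\mu\mu'$ are positive definite, and hence so is $K$. By (3) and (6), $G$ passes, and its hidden edges are the three pairs in $T$.

To obtain stability, replace the remaining zeros of $M$ on edges of $G$ by a small non-zero number, and recompute (6). By continuity $K$ stays positive definite, and $G$ still passes. Every edge of $G$ has an end outside $T$, so (3) gives $K_{ab|C}=M_{ab}\ne0$ for it. □

A cycle satisfies c) iff it has at least nine vertices. A tree satisfies c) iff it is not a caterpillar, that is, iff deleting its leaves does not leave a path. For such a tree contains three paths of two edges issuing from one vertex, and their ends form a long asteroidal triple. A caterpillar, on the other hand, is an interval graph and so has no asteroidal triple at all (Lekkerkerker & Boland, 1962).

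### 4.3 Small Graphs

The *net* is a triangle with one pendant vertex attached to each corner. It is the case $n=3$, $m=1$ of the proof of Proposition 3, so it can be stable with hidden edges. No other graph of at most that size can hide anything.

PROPOSITION 6. Let $G$ pass. If $a$ is an end of a hidden edge, then $V\setminus cl(a)$ contains a chordless path on four vertices. If $k\le6$ and $G$ has a hidden edge, then $G$ is the net.

Proof. Write $\perp\!\!\!\perp$ for zero partial correlation at all lags. Let $\{a\}$, $S$ and $D$ be disjoint, and suppose that $G_D$ has no chordless path on four vertices. We show by induction on $|D|$ that
$$a\perp\!\!\!\perp b\mid S\cup\{bd(b)\cap D\}\ \text{ for all }b\in D\quad\Longrightarrow\quad a\perp\!\!\!\perp D\mid S.$$

This is trivial for $|D|\le1$. Otherwise, by Seinsche (1974), $D$ splits into non-empty sets $D_1$ and $D_2$ with either no edges or all edges between them.

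In the first case, induction gives $a\perp\!\!\!\perp D_i\mid S$ for $i=1,2$. So the partial cross-spectrum of $a$ and $D$ given $S$ vanishes.

In the second case, induction gives $a\perp\!\!\!\perp D_1\mid S\cup D_2$ and $a\perp\!\!\!\perp D_2\mid S\cup D_1$. So row $a$ of the inverse spectral matrix of $X_{\{a\}\cup S\cup D}$ vanishes on $D$, and again $a\perp\!\!\!\perp D\mid S$.

Taking $S=bd(a)$ and $D=V\setminus cl(a)$ proves the first claim.

Now let $k\le6$ and let $(a,b)$ be hidden. By (2) there is a hidden edge $(a,c)$ with $c\in C(a,b)$. The vertices $a,b,c$ are pairwise non-adjacent. Each has a chordless path on four vertices outside its closure, and hence has degree at most one.

Suppose that one of them, say $b$, is isolated. Then the path for $c$ must consist of $a$ and all vertices outside the triple, and the path for $a$ must consist of $c$ and the same vertices. The first path gives $a$ a neighbour among these vertices, which the second forbids. So all three have degree one.

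The path for $a$ therefore uses all of $V\setminus cl(a)$, and its ends are $b$ and $c$. Thus the neighbours of $b$ and $c$ are distinct and adjacent. By symmetry, $G$ is the net. □

## 5 Application to Model Selection

In practice the checks are estimated, and Proposition 1 allows for this. Consider a version of the search that declares a pair to be an edge when an estimate of $\sup_\lambda|R^G_{ab}(\lambda)|$ exceeds a threshold $\tau$. It adds edges until no more can be added, and then deletes simultaneously all edges that do not exceed the threshold.

PROPOSITION 7 (recovery). Suppose that all row sums of $P(\lambda)$ are at most $\alpha<1$ at every frequency, and that all estimates used have error at most $\eta\le\tau$. Suppose also that every edge of $G_X$ satisfies
$$\sup_\lambda|R_{ab}(\lambda)|>\frac{1+\alpha}{1-\alpha}\,(\tau+\eta).$$
Then the search returns $G_X$ from every starting graph.

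Proof. When the additions stop, every missing edge has $|R^G_{ab}|\le\tau+\eta$ at all frequencies. By Proposition 1, it then has $|R_{ab}|\le(\tau+\eta)(1+\alpha)/(1-\alpha)$. So the current graph contains $G_X$, and all its checks equal the coherencies $R_{ab}$. The estimates therefore exceed $\tau$ on the edges of $G_X$ and are at most $\eta\le\tau$ elsewhere. □

The factor $(1+\alpha)/(1-\alpha)$ involves neither the number of series nor the degrees. The result also covers the sensitivity analysis of Fried & Didelez (2003, section 4.2), which deliberately starts from a sparse graph.

Their two examples are protected for different reasons. For the ten-dimensional VAR(1)-process of their section 2.2, $K(\pi)$ is proportional to $(I+\Phi)'(I+\Phi)$. The off-diagonal sums in rows 2, 6 and 8 of this matrix are $1.65$, $1.65$ and $1.74$, against diagonal entries $1.87$, $1.87$ and $1.96$. In the other rows the sums are at most $0.87$, against diagonal entries of at least $1.69$. Hence $\rho(\pi)<1$, and by Proposition 2b) the true graph is the only stable one.

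Their haemodynamic graph has six vertices. The three blood pressures and the temperature are mutually adjacent in it, so it is not the net. By Proposition 6, if its missing edges pass their checks exactly, then no true edge has been omitted, whatever the strength of the associations.

## 6 Conclusion

We have shown that boundary checks certify the graph they are based on when the absolute partial spectral coherencies have spectral radius at most one, and that no larger constant will do. Beyond this threshold, stability alone is no guarantee, even for trees. When the spectral radius may exceed one, it is safer to finish by testing $a\perp\!\!\!\perp b\mid bd(a)$ for all ordered non-adjacent pairs. These conditions are equivalent to the local Markov property, and so they exclude hidden edges.

We have not characterised the graphs that hide no edges for any process. Proposition 5 settles this only for triangles and for perturbations of rank one, and other failures exist.

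For example, in Section 4.1 take $W=\{w_1,\dots,w_4\}$ and $U=\{q_1,\dots,q_4\}$, with indices modulo four. Let $H$ have ones at $(w_i,q_i)$ and $(w_i,q_{i+1})$ and zeros elsewhere. Put $\Omega=3I$ and $\Sigma=I-A/3$, where $A$ is the adjacency matrix of the cycle $w_1,\dots,w_4$. Then (4) reads $-1/3+3/9=0$ for consecutive $w_i$ and is trivial for opposite ones, so there are hidden edges.

Yet this graph has no long asteroidal triple. No edge lies outside the closure of any $q_i$, and among any three $w_i$ the middle one has no neighbour that is not shared with the other two. We do not know whether a caterpillar, or even a path, can hide edges.

## REFERENCES

ANANDKUMAR, A., TAN, V.Y.F., HUANG, F. & WILLSKY, A.S. (2012). High-dimensional Gaussian graphical model selection: walk summability and local separation criterion. *J. Mach. Learn. Res.* **13**, 2293–2337.

DAHLHAUS, R. (2000). Graphical interaction models for multivariate time series. *Metrika* **51**, 157–172.

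FRIED, R. & DIDELEZ, V. (2003). Decomposability and selection of graphical models for multivariate time series. *Biometrika* **90**, 251–267.

KELNER, J., KOEHLER, F., MEKA, R. & MOITRA, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *Adv. Neural Inf. Process. Syst.* **33**. arXiv:1905.01282.

LAFIT, G., NOGALES, F., RUIZ, M. & ZAMAR, R. (2021). A stepwise approach for high-dimensional Gaussian graphical models. *J. Data Sci. Statist. Visualisation* **1**(2).

LAURITZEN, S. & SADEGHI, K. (2018). Unifying Markov properties for graphical models. *Annals of Statistics* **46**, 2251–2278.

LEKKERKERKER, C.G. & BOLAND, J.C. (1962). Representation of a finite graph by a set of intervals on the real line. *Fund. Math.* **51**, 45–64.

MALIOUTOV, D.M., JOHNSON, J.K. & WILLSKY, A.S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* **7**, 2031–2064.

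OSTROWSKI, A. (1937). Über die Determinanten mit überwiegender Hauptdiagonale. *Comment. Math. Helv.* **10**, 69–96.

PEARL, J. & MESHKAT, P. (1999). Testing regression models with fewer regressors. In *Artificial Intelligence and Statistics 99*. San Francisco: Morgan Kaufmann.

SEINSCHE, D. (1974). On a property of the class of $n$-colorable graphs. *J. Combin. Theory* B **16**, 191–193.

SEYMOUR, P.D. & THOMAS, R. (1993). Graph searching and a min-max theorem for tree-width. *J. Combin. Theory* B **58**, 22–33.

SHIPLEY, B. (2000). A new inferential test for path models based on directed acyclic graphs. *Structural Equation Modeling* **7**, 206–218.

VAN DER HOLST, H. (1995). A short proof of the planarity characterization of Colin de Verdière. *J. Combin. Theory* B **65**, 269–272.
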